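# Q-function Reuse Across Steps: The Effective Horizon Is the Distance to Two Consecutive Known Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the dynamics of an episodic task are the same at every step, optimal $Q$-values transferred for some steps carry information about the other steps. We determine what this information is worth. Suppose that the optimal $Q$-function is given, except for $m$ state-action pairs at an arbitrary set of steps. Let $D$ be the largest distance from one of these steps to a pair of *consecutive* fully known steps. For $m\ge4$ and after a polynomial burn-in, the minimax regret over $K$ episodes is $\tilde\Theta(D\sqrt{mK})$. It does not depend on the numbers of states and actions, and the horizon enters only through $D$ and logarithms. Two consecutive known steps in every hundred therefore make the effective horizon at most one hundred. Knowing every second step, which is half of the table, does not improve the rate at all.

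## 1 Introduction

A reinforcement learning agent pays for information with lost reward, and the price grows with the horizon. Transfer learning tries to lower this price with knowledge from an earlier task. In $Q$-function reuse, that knowledge is a table of action values.

Tkachuk, Ganapathi Subramanian and Taylor [12] study a table that is optimal except for one known entry at the first step. With horizon $H$ and $K$ episodes, they prove a regret bound of $\tilde O(H^{3/2}\sqrt K)$. They note that the bound also covers *stationary* tasks, whose dynamics do not depend on the step, and they test their algorithm on a stationary gridworld.

In that gridworld nothing has to be learned. The missing entry is the value of going left from the leftmost cell with three steps remaining. The table says that the same move is worth $0$ with two steps remaining, so with three it is worth at most $1$. Going right is worth $2$. An entry for a different step thus settles the decision, which suggests the following question:

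> **In a stationary task, how much do the optimal $Q$-values at some steps reduce the regret of learning the missing $Q$-values at the other steps?**

This situation arises when the source task is the target task with shorter episodes. It also arises when only some steps of a solved table were stored.

We answer the question for every set of steps. The horizon is replaced by the distance $D$ to two consecutive known steps. An efficient algorithm has regret $\tilde O(D\sqrt{mK})$ plus a lower-order term, however many separate stretches of steps are missing. No algorithm has a better rate, however many isolated known steps lie within those stretches. On stationary tasks in the setting of [12], the regret becomes $\tilde O(\sqrt K)$.

The closest later work uses advice one step at a time. Golowich and Moitra [6] obtain regret $\tilde O(H^3\sqrt{FK})$ from suitably optimistic predictions with $F$ misleading entries. Gupta et al. [7] and Reboul and Halconruy [10] use bounds on the optimal values to prune the problem and shrink bonuses. Their leading terms still scale with the size or range of the values, which can be of order $H$.

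For stationary tasks without advice, with $S$ states and $A$ actions, Zhang, Ji and Du [13] obtain $\tilde O(H\sqrt{SAK}+HS^2A)$ in our reward scale. Zhou et al. [15] remove the logarithms of $H$. These results are called horizon-free because they normalize the return to $[0,1]$. Our bound removes the scale of the return itself. Letcher et al. [9] ask when $Q$-values identify the dynamics, which is a question about identifiability and not about regret.

We borrow several tools: reference value functions from [11, 14], the monotone bonus and the telescoping of variances from [13], and updates at doubling counts from [8]. The new ingredients are a law of total variance that holds uniformly over shifts of the horizon (Lemma 4.1), and a family of tasks whose differences cancel exactly at every known step (Lemma 5.1).

## 2 Preliminaries

A stationary Markov decision process (MDP) has a set $\mathcal S$ of $S$ states, a set $\mathcal A$ of $A$ actions, a horizon $H\ge2$, transition laws $P_{x,a}$, and deterministic rewards $r(x,a)\in[0,1]$. Each of $K$ episodes starts from a fixed distribution, and $T=KH$. For a law $p$ and a function $v$ on $\mathcal S$, we write $pv$ for the mean and $\mathrm{Var}_p(v)$ for the variance. The span of $v$ is $\max v-\min v$.

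We index time by the *level* $n$, the number of steps remaining, so an episode runs from level $H$ down to level $1$. The optimal values and gaps are defined for all integers $n$ by
$$V_n=0\ \ (n\le0),\qquad Q_n(x,a)=r(x,a)+P_{x,a}V_{n-1},\qquad V_n(x)=\max_aQ_n(x,a)\ \ (n\ge1),$$
and $\Delta_n(x,a)=V_n(x)-Q_n(x,a)$. Thus $\Delta_n\ge0$ for $n\ge1$, and $\Delta_n=-r$ for $n\le0$. Induction gives
$$0\le V_n-V_{n-1}\le1\qquad\text{for all }n.\tag{1}$$

Let $n_t,x_t,a_t$ be the level, state and action at time $t\in[T]$. The agent may use its whole history at each time. Its expected total regret is
$$\mathrm{Regret}(K)=\mathbb E\Big[\sum_{t:\,n_t=H}V_H(x_t)-\sum_{t=1}^Tr(x_t,a_t)\Big]=\mathbb E\sum_{t=1}^T\Delta_{n_t}(x_t,a_t).$$

The agent is told a nonempty set $\mathcal U$ of at most $m$ state-action pairs and a nonempty set of levels $\mathcal L\subseteq\{2,\dots,H\}$. We exclude level $1$ because $Q_1=r$, and rewards are treated as known. Let $s\le\min\{m,S\}$ be the number of states occurring in $\mathcal U$.

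An entry $(x,a,n)$ is *missing* if $(x,a)\in\mathcal U$ and $n\in\mathcal L$. For every other entry with $n\in[H]$, the agent is given a number $\tilde Q_n(x,a)$ with
$$Q_n(x,a)\le\tilde Q_n(x,a)\le Q_n(x,a)+\xi,$$
where $\xi\in[0,1]$ is known. Exact reuse is the case $\xi=0$. A two-sided error can be put in this form by a shift.

Levels in $[H]\setminus\mathcal L$ are *complete*. At these levels we set $\tilde V_n=\max_a\tilde Q_n(\cdot,a)$, and we set $\tilde V_0=0$.

A level $j\in[H]$ is an **anchor** if $j\notin\mathcal L$ and $j-1\notin\mathcal L$. Level $1$ is always an anchor. For $n\in[H]$, let $\rho(n)$ be a nearest anchor, and define
$$d(n)=|n-\rho(n)|,\qquad D=\max_{n\in\mathcal L}d(n)\ge1 .$$

The minimax regret $\mathfrak R(\mathcal L,m,K)$ is the infimum over algorithms of the worst-case regret with $\xi=0$. The worst case ranges over all finite stationary MDPs of horizon $H$ and all $\mathcal U$ with $|\mathcal U|\le m$. Below, $c$ and $C$ are positive absolute constants that may change from line to line.

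## 3 Results

An anchor $j$ supplies a function, $V_{j-1}$, together with its mean under every transition law, $Q_j-r$. It can therefore serve as a control variate:
$$Q_n(x,a)=Q_{\rho(n)}(x,a)+P_{x,a}W_n,\qquad W_n:=V_{n-1}-V_{\rho(n)-1}.\tag{2}$$
For $n\in\mathcal L$, inequality (1) shows that $W_n$ takes all its values in $[0,D]$ or all in $[-D,0]$.

Our algorithm, Anchored Value Iteration, estimates only the last term of (2). Put $\iota=4\log(2mT)$, $\ell=1+\lfloor\log_2D\rfloor$, and
$$\Phi(p,v,N)=pv+\max\Big\{3\sqrt{\mathrm{Var}_p(v)\,\iota/N},\ 45D\iota/N\Big\}.$$
For each pair in $\mathcal U$, the algorithm stores the empirical law $\hat P_{x,a}$ of the first $N(x,a)$ transitions observed from that pair. It computes a table $\bar Q$ for $n=1,\dots,H$ in turn, with $\bar V_0=0$ and $\bar V_n=\max_a\bar Q_n(\cdot,a)$. At given entries, $\bar Q=\tilde Q$. At missing entries,
$$\bar Q_n(x,a)=\tilde Q_{\rho(n)}(x,a)+\min\Big\{D,\ \Phi\big(\hat P_{x,a},\ \bar V_{n-1}-\tilde V_{\rho(n)-1}+\xi,\ N(x,a)\big)\Big\},\tag{3}$$
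where the minimum is $D$ if $N(x,a)=0$.

> **Algorithm 1: Anchored Value Iteration**
>
> 1. Set $N(x,a)=0$ on $\mathcal U$ and compute $\bar Q$.
> 2. For $t=1,\dots,T$:
>    - Take $a_t\in\arg\max_a\bar Q_{n_t}(x_t,a)$ and observe the next state.
>    - If $(x_t,a_t)\in\mathcal U$ and its number of visits, counted over all levels, is now one of $1,2,4,\dots$, set $N(x_t,a_t)$ to that number, update $\hat P_{x_t,a_t}$, and recompute $\bar Q$.

**Theorem 1 (Upper bound).** *For every stationary MDP and all $\mathcal U,\mathcal L,K$, Algorithm 1 satisfies*
$$\mathrm{Regret}(K)\le C\Big(D\sqrt{mK}\,\ell\iota+Dm(s+\ell^2)\iota^2+\xi T\Big).$$

The algorithm never uses an isolated complete level as a reference. The next theorem shows that this costs nothing in the worst case.

**Theorem 2 (Lower bound for every set of levels).** *For all $H$, $\mathcal L$, $K$ and $m\ge4$,*
$$\mathfrak R(\mathcal L,m,K)\ge c\min\{K,\ D\sqrt{mK}\}.$$
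*The hard MDPs have two actions and at most $m+5H$ states.*

Together, for $m\ge4$ and $K\ge\max\{m^3,mD^2\}$, the theorems give
$$\mathfrak R(\mathcal L,m,K)=\tilde\Theta\big(D\sqrt{mK}\big).$$

| Complete levels | Effective horizon $D$ |
|---|---|
| All but level $H$, as in [12] | $1$ |
| Levels $1,\dots,H-\nu$ (source episodes are $\nu$ steps shorter) | $\nu$ |
| Levels congruent to $0$ or $1$ modulo $\nu$ | at most $\nu$ |
| All odd levels | at least $H-2$ |
| Only level $1$ | $H-1$ |

When whole levels are missing, $m=SA$. The last theorem gives the dependence on $S$ and $A$ separately. Let $d_0(n)$ be the distance from $n$ to the nearest complete level, and let $D_0=\max_{n\in[H]}d_0(n)$.

**Theorem 3 (Whole levels).** *Let $\mathcal U=\mathcal S\times\mathcal A$, $\xi=0$, $S\ge6H$, $A\ge2$ and $K\ge SA$. Every algorithm has regret at least $cD_0\sqrt{SAK}$ on some stationary MDP with $S$ states and $A$ actions.*

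If every complete level other than $1$ has a complete neighbour, then $D\le D_0+1$. In this case Theorems 1 and 3 match for $S\ge6H$ and $K\ge S^3A$. In particular, lengthening a solved task by $\nu$ steps costs $\tilde\Theta(\nu\sqrt{SAK})$.

## 4 Proof for Anchored Value Iteration

An episode may cross $H/D$ stretches of missing levels, and the reference changes between them. Treating the stretches separately would bound the total variance of the $W_n$ only by order $HD$. We first show that the whole episode has the variance budget of about one stretch.

### Proof Details

**Lemma 4.1 (Total variance across horizons).** *Consider one episode of any history-dependent policy, with states $x_H,\dots,x_0$ and actions $a_H,\dots,a_1$ indexed by level. Write $P_n=P_{x_n,a_n}$, and let $g$ be the expected regret of the episode. Then*
$$\mathbb E\sum_{n=1}^H\ \max_{|j|\le D}\mathrm{Var}_{P_n}\big(V_{n-1+j}-V_{n-1}\big)\le18\,\ell^2D\,(D+g).$$

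*Proof.* We first bound the gaps of the same actions at shifted levels. For $|j|\le D$, telescoping and (1) give
$$\mathbb E\sum_{n=1}^H\Delta_{n+j}(x_n,a_n)=g+\mathbb E\big[V_{H+j}(x_H)-V_H(x_H)-V_j(x_0)\big]\le g+\max\{j,0\}.$$
At most $\max\{-j,0\}$ terms on the left are negative, and each is at least $-1$. Hence
$$\mathbb E\sum_{n=1}^H|\Delta_{n+j}(x_n,a_n)|\le g+2D.\tag{4}$$

Next take an interval $I=[i,j]\subseteq[-D,D]$ with integer endpoints and length $w=j-i\le D$. Put $F_n^I=V_{n+j}-V_{n+i}$. This function has values in $[0,w]$, and
$$F^I_n(x_n)-P_nF^I_{n-1}=(\Delta_{n+j}-\Delta_{n+i})(x_n,a_n).$$
Therefore
$$\begin{aligned}\mathbb E\sum_n\mathrm{Var}_{P_n}(F^I_{n-1})&=\mathbb E\sum_n\big[F^I_{n-1}(x_{n-1})^2-(P_nF^I_{n-1})^2\big]\\&\overset{①}{\le}w^2+\mathbb E\sum_n\big[F^I_n(x_n)^2-(P_nF^I_{n-1})^2\big]\\&\overset{②}{\le}w^2+4w(g+2D)\le9w(D+g).\end{aligned}\tag{5}$$
Step ① shifts the index. Step ② factors the difference of squares and applies (4) twice.

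Finally, let $\mathcal I$ be the family of intervals $[i2^q,(i+1)2^q]\subseteq[-D,D]$ with integers $i$ and $0\le q<\ell$. Their total length is at most $2D\ell$. As in the Rademacher–Menshov argument, the binary expansion of $|j|$ splits the interval between $0$ and $j$ into at most $\ell$ members of $\mathcal I$. By Cauchy–Schwarz,
$$\max_{|j|\le D}\mathrm{Var}_{P_n}(V_{n-1+j}-V_{n-1})\le\ell\sum_{I\in\mathcal I}\mathrm{Var}_{P_n}(F^I_{n-1}).$$
Summing (5) over $\mathcal I$ completes the proof. ∎

The next lemma is the monotonicity property of [13], with our constants.

**Lemma 4.2 (Monotonicity).** *If $v\le v'$ and both have span at most $5D$, then $\Phi(p,v,N)\le\Phi(p,v',N)$.*

*Proof.* On the segment from $v$ to $v'$, the span is at most $5D$, and $\Phi$ is continuous and piecewise smooth. Where the second term of the maximum is active, $\partial\Phi/\partial v(y)=p(y)\ge0$. Where the first is active, $\sqrt{\mathrm{Var}_p(v)}\ge15D\sqrt{\iota/N}$, so
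$$\frac{\partial\Phi}{\partial v(y)}=p(y)\Big[1+\frac{3\,(v(y)-pv)\sqrt{\iota/N}}{\sqrt{\mathrm{Var}_p(v)}}\Big]\ge0.\qquad∎$$

Partition $\mathcal S$ into at most $s+1$ *cells*: one for each state occurring in $\mathcal U$, and one for all other states. Abbreviate $P=P_{x,a}$, $\hat P=\hat P_{x,a}$ and $N=N(x,a)$. Call the stored estimates *good* if the following hold for every $(x,a)\in\mathcal U$ with $N\ge1$, every $n\in\mathcal L$ and every cell $E$:
$$|(\hat P-P)W_n|\le\sqrt{2\mathrm{Var}_{\hat P}(W_n)\iota/N}+3D\iota/N,\tag{6}$$
$$\mathrm{Var}_{\hat P}(W_n)\le2\mathrm{Var}_P(W_n)+2D^2\iota/N,\tag{7}$$
$$|\hat P(E)-P(E)|\le\sqrt{2P(E)\iota/N}+\iota/N.\tag{8}$$

**Lemma 4.3 (Concentration).** *With probability at least $1-T^{-2}$, the estimates are good at all times.*

*Proof.* We may suppose that each pair reads its next states from its own i.i.d. list. Fix a pair and $N\le T$.

Theorem 1 of [1] concerns $N$ i.i.d. variables in an interval of length $b$, with empirical variance $\hat v$. It states that the empirical mean is within $\sqrt{2\hat v\iota/N}+3b\iota/N$ of the mean, except with probability $3e^{-\iota}$. This gives (6).

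For i.i.d. variables in $[0,b]$ with mean $\mu$, Bernstein's inequality bounds each one-sided deviation by $\sqrt{2b\mu\iota/N}+b\iota/N$, except with probability $e^{-\iota}$. Applied to $(W_n-PW_n)^2$, it gives (7). Applied to the indicator of $E$, it gives (8).

The total failure probability is at most $mT(4H+4m)e^{-\iota}\le T^{-2}$. ∎

**Lemma 4.4 (Bound on $\bar Q-Q$).** *Suppose the estimates are good, and let $e_n=\bar V_n-V_n$. Then $0\le\bar Q_n-Q_n\le3D$ and $0\le e_n\le3D$ for all $n\in[H]$. At a missing entry, with $N$ replaced by $1$ if it is $0$,*
$$(\bar Q_n-Q_n)(x,a)\le Pe_{n-1}+C\left[\sqrt{\frac{\big(\mathrm{Var}_P(W_n)+s\,\mathrm{Var}_P(e_{n-1})\big)\iota}{N}}+\frac{sD\iota}{N}+\xi\right].\tag{9}$$

*Proof.* We use induction on $n$, starting from $e_0=0$. At given entries, $\bar Q_n-Q_n\in[0,\xi]$. At missing entries, (2) and the cap in (3) give $\bar Q_n-Q_n\le2D+\xi\le3D$. If $N=0$, then $\bar Q_n\ge Q_n$ because $PW_n\le D$, and (9) is immediate.

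Let $N\ge1$, and write $W=W_n$ and $e=e_{n-1}$. The function passed to $\Phi$ in (3) is $W+e+\zeta$, where $\zeta=V_{\rho(n)-1}-\tilde V_{\rho(n)-1}+\xi\in[0,\xi]$. Its span is at most $5D$. A maximum of two terms is at least their average, so Lemma 4.2 and (6) give
$$\Phi(\hat P,W+e+\zeta,N)\ge\Phi(\hat P,W,N)\ge PW.$$
By (2), $\bar Q_n\ge Q_n$. The bounds on $e_n$ follow by maximizing over actions.

To prove (9), let $e^\circ$ equal $e$ on the states occurring in $\mathcal U$ and $0$ elsewhere. Then $0\le e-e^\circ\le\xi$, and $e^\circ$ is constant on cells. By Lemma 4.2,
$$(\bar Q_n-Q_n)(x,a)\le3\xi+\Phi(\hat P,W+e^\circ,N)-PW.\tag{10}$$
Center $e^\circ$ at $Pe^\circ$ and sum over cells. Inequality (8) with Cauchy–Schwarz gives the first bound below. Its consequence $\hat P(E)\le2P(E)+2\iota/N$ gives the second:
$$|(\hat P-P)e^\circ|\le\sqrt{\frac{2(s+1)\mathrm{Var}_P(e^\circ)\iota}{N}}+\frac{3D(s+1)\iota}{N},$$
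$$\mathrm{Var}_{\hat P}(e^\circ)\le2\mathrm{Var}_P(e^\circ)+\frac{18D^2(s+1)\iota}{N}.$$
Substitute these bounds, (6), (7) and $\mathrm{Var}_{\hat P}(W+e^\circ)\le2\mathrm{Var}_{\hat P}(W)+2\mathrm{Var}_{\hat P}(e^\circ)$ into (10). The result is (9) with $e^\circ$ in place of $e$. To return to $e$, use $Pe^\circ\le Pe$, $\mathrm{Var}_P(e^\circ)\le2\mathrm{Var}_P(e)+2\xi^2$ and $\xi\sqrt{s\iota/N}\le\xi+s\iota/N$. ∎

*Proof of Theorem 1.* Let $e^t=\bar V-V$ for the table in use at time $t$ if the estimates in use are good. Otherwise let $e^t=0$. This function is determined by the past, and it changes only when the table is recomputed. That happens at most $m(1+\log_2T)\le m\iota$ times.

Let $x'_t$ be the state drawn from $P_t=P_{x_t,a_t}$, and put
$$u_t=e^t_{n_t}(x_t),\qquad u'_t=e^t_{n_t-1}(x'_t),\qquad\bar u_t=P_te^t_{n_t-1}.$$
All three lie in $[0,3D]$, and $\bar u_t$ is the conditional mean of $u'_t$.

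If the estimates are not good, set $\beta_t=H$. If they are good, set $\beta_t=\xi$ at a given entry, and let $\beta_t$ be the term $C[\cdots]$ of (9) at a missing entry. Since the action is greedy, in all cases
$$\Delta_{n_t}(x_t,a_t)+u_t\le\bar u_t+\beta_t.\tag{11}$$

At the end of an episode, $u'_t=0$. At other times, $u'_t=u_{t+1}$ unless the table is recomputed. Hence
$$\sum_t(u'_t-u_t)\le3Dm\iota,\qquad\sum_t\big((u'_t)^2-u_t^2\big)\le9D^2m\iota.\tag{12}$$
Set $Z=\mathbb E\sum_t\beta_t+3Dm\iota$. By (11) and (12), $\mathrm{Regret}(K)\le Z$.

We now bound the two total variances in $\sum_t\beta_t$. By (11) and (12) again,
$$Y:=\mathbb E\sum_t\mathrm{Var}_{P_t}(e^t_{n_t-1})=\mathbb E\sum_t\big((u'_t)^2-\bar u_t^2\big)\le9D^2m\iota+\mathbb E\sum_t(u_t-\bar u_t)(u_t+\bar u_t)\le6DZ.$$
Applying Lemma 4.1 to each episode, conditionally on the earlier episodes, gives
$$\Sigma:=\mathbb E\sum_{t:\,n_t\in\mathcal L}\mathrm{Var}_{P_t}(W_{n_t})\le18\ell^2D(DK+Z).$$

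For each pair, the stored count $0$ is in use for at most one visit, and the count $2^q$ for at most $2^q$ visits. So the sum of $1/\max\{N,1\}$ over visits to missing entries is at most $m(2+\log_2T)\le m\iota$. By Lemma 4.3, times with bad estimates contribute at most $1$ to $Z$. Cauchy–Schwarz now yields
$$\begin{aligned}Z&\le C\Big[\iota\sqrt{m(\Sigma+sY)}+Dms\iota^2+\xi T\Big]\\&\le C\Big[D\sqrt{mK}\,\ell\iota+\sqrt{Dm(s+\ell^2)\iota^2\,Z}+Dms\iota^2+\xi T\Big].\end{aligned}$$
Solving this inequality for $Z$ proves the theorem. ∎

## 5 Proof for the Lower Bounds

For Theorem 2, we build MDPs indexed by hidden signs. Each sign changes the value of an action through a rare transition. At a complete level, an opposite change in the value of the usual successor cancels it exactly. At a level in $\mathcal L$, nothing cancels it. The agent then has to guess a sign about $D$ times per episode, but observes at most one informative transition.

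Rare transitions and waiting states are familiar from [3, 5, 8]. The testing step is Assouad's method [4].

**Tracks.** We use centered values $\dot V_n=V_n-n/2$ and $\dot Q_n=Q_n-n/2$. Let $f_0=0,f_1,\dots,f_{H-1}$ satisfy $|f_n-f_{n-1}|\le1/2$. The *track* for $f$ is a deterministic path of $H$ states on which actions have no effect. For $n<H$, its $n$th state pays $1/2+f_n-f_{n-1}$. Its last state is absorbing and pays $1/2$. Its first state therefore has $\dot V_n=f_n$ for $n<H$. Moving to a track means moving to its first state.

Every reward off the tracks will be $1/2$, so there $\dot Q_n(x,a)=P_{x,a}\dot V_{n-1}$.

**Parameters.** Set
$$M=\lfloor m/4\rfloor,\quad\lambda=\frac1{2D},\quad\gamma=1-\lambda,\quad\epsilon=\min\Big\{\frac1{4D},\ \frac1{32}\sqrt{\frac MK}\Big\},\quad\eta=\frac{\epsilon\lambda}{12}.$$
Call $n$ a *relay level* if $n\in\mathcal L$ and $n+1\notin\mathcal L$. Two consecutive levels are never both relay levels. Define the following sequences:

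- $\psi_n=d(n)$ for $n\in\mathcal L$, and $\psi_n=0$ for all other integers.
- $\chi_n=\psi_n$ at relay levels, and $\chi_n=0$ elsewhere.
- $\phi_n=\psi_n+\gamma\chi_{n-1}$.
- $b_n=-2\eta d(n)$ at relay levels, $b_n=2\eta d(n)$ at the other levels of $[H]$, and $b_0=0$.

Write $b_n^+=\max\{b_n,0\}$. There are four tracks, specified for $n\in[H]$ by
$$F^\pm:\ f_{n-1}=\pm\frac{\phi_n}6,\qquad G:\ f_{n-1}=-\frac{2\gamma b_{n-1}^+}{\lambda},\qquad G':\ f_{n-1}=\frac{b_n-\frac{\gamma\eta}2(\psi_{n-1}+\psi_{n-2})}{\lambda}.$$

We check that these tracks exist. All have $f_0=0$, because level $1$ is an anchor. The function $d$ is $1$-Lipschitz and is at most $D+1\le2D$ on $[H]$. So the sequences for $G$ and $G'$ are bounded in absolute value by $8\eta D/\lambda\le1/6$.

For $F^\pm$, note that $\phi_n=d(n)$ unless $n-1$ is a relay level. In that case $\phi_n=\gamma d(n-1)$, which is within $3/2$ of $d(n)$. This exception cannot occur twice in a row, so $|\phi_n-\phi_{n-1}|\le5/2$, as required.

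**The MDPs.** Fix $\sigma\in\{-1,1\}^M$. Off the tracks, the states are $z_i,y_i^+,y_i^-$ for $i\in[M]$, and waiting states $o_1,\dots,o_H$. Define two transition laws for each $i$:

| Next state | $y_i^\mp$ | $G$ | $F^+$ | $F^-$ |
|---|---|---|---|---|
| Probability under $\mu_i^\pm$ | $\gamma$ | $\lambda/2$ | $\lambda(1\pm\sigma_i\epsilon)/4$ | $\lambda(1\mp\sigma_i\epsilon)/4$ |

- At $z_i$, the two actions have laws $\mu_i^+$ and $\mu_i^-$.
- At $y_i^\pm$, the action *go* has law $\mu_i^\pm$. The action *back* leads to a uniformly random $z$-state with probability $\gamma/2$, to $o_1$ with probability $\gamma/2$, and to $G'$ with probability $\lambda$.
- Under either action, $o_j$ leads to $o_{j-1}$ for $j\ge2$, and $o_1$ leads to a uniformly random $z$-state.

Choose $n^*\in\mathcal L$ with $d(n^*)=D$. Episodes start at $o_{H-n^*}$, or at a uniformly random $z$-state if $n^*=H$. Either way, the first $z$-state is reached at level $n^*$. The set $\mathcal U$ consists of the $4M$ pairs with a law $\mu_i^\pm$.

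### Proof Details

**Lemma 5.1 (Exact cancellation).** *For $n\in[H]$, an action with law $\mu_i^\pm$ has $\dot Q_n=\pm\sigma_i\eta\psi_n$, and the action back has $\dot Q_n=b_n$. For $0\le n\le H$,*
$$\dot V_n(z_i)=\eta\psi_n,\qquad\dot V_n(o_j)=\eta\psi_{n-j},\qquad\dot V_n(y_i^\pm)=b_n^+\pm\sigma_i\eta\chi_n.$$
*In particular, no given entry depends on $\sigma$.*

*Proof.* The formulas for $\dot V$ hold at $n=0$. Assume that they hold at $n-1$. Then
$$\begin{aligned}\mu_i^\pm\dot V_{n-1}&=\gamma\big(b_{n-1}^+\mp\sigma_i\eta\chi_{n-1}\big)-\gamma b_{n-1}^+\pm\sigma_i\frac{\lambda\epsilon}2\cdot\frac{\phi_n}6\\&=\pm\sigma_i\eta(\phi_n-\gamma\chi_{n-1})=\pm\sigma_i\eta\psi_n.\end{aligned}$$
For *back*, the $z$-states and $o_1$ contribute $\frac{\gamma\eta}2(\psi_{n-1}+\psi_{n-2})$. The track $G'$ brings the total to $b_n$.

The formulas at $z_i$ and $o_j$ follow directly. At a $y$-state, *go* has centered value at most $\eta d(n)$ in absolute value, while $|b_n|=2\eta d(n)$. So *go* is optimal at relay levels, and *back* is optimal at all other levels. This gives the formula at $y_i^\pm$.

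Only pairs in $\mathcal U$ have $Q$-values involving $\sigma$. At complete levels they do not, because $\psi_n=0$. ∎

Call the optimal action at a $y$-state identified in this proof *prescribed*, and call the other action a *deviation*. A *test* is a visit to a $z$-state at a level in $\mathcal L$. A *mistake* is a deviation or a suboptimal action in a test. By the lemma, a mistake at level $n$ has gap at least $\eta d(n)$.

Consider the window of levels from $n^*$ down to $n^*-\lfloor D/2\rfloor$. It lies in $[H]$, since $n^*-1\ge D$. Throughout the window $d(n)\ge D/2$. It therefore contains no anchor, and each mistake in it costs at least $\eta D/2=\epsilon/48$.

Choose disjoint *blocks* in the window: the single level $n^*$, and $\lfloor D/12\rfloor$ groups of six consecutive levels. There are at least $D/12$ blocks.

**Lemma 5.2 (Tests cannot be avoided for free).** *For every agent, episode and block, the block contains a deviation or a test with probability at least $3/8$.*

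*Proof.* The block $\{n^*\}$ always contains a test. Consider a block $\{n,\dots,n-5\}$. The agent is off the tracks at level $n$ with probability at least $\gamma^{n^*-n}$. It is then at a $z$-state, a $y$-state or $o_1$.

From there, couple it with an agent that always takes the prescribed actions and otherwise acts identically. The two agree until the first deviation, so it suffices to bound the probability that the second agent meets a test.

With probability at least $\gamma^2$, the second agent takes *back* at some level $j\ge n-3$. Indeed, unless it enters a track, it reaches a $y$-state within two steps and then takes *go* at most once. At most two of these transitions can enter a track.

After taking *back*, it is at a $z$-state at level $j-1$ with probability $\gamma/2$, and at level $j-2$ with probability $\gamma/2$. Both levels are in the block. Since $j-1$ is not an anchor, one of them is in $\mathcal L$.

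Finally, $n^*-n+3\le D/2$, so the overall probability is at least
$$\tfrac12\gamma^{n^*-n+3}\ge\tfrac12(1-\lambda D/2)=\tfrac38.\qquad∎$$

*Proof of Theorem 2.* Draw $\sigma$ uniformly. By Lemma 5.1, the agent's input is the same for every $\sigma$. By fixing its random seed, we may assume that the agent is deterministic.

Let $\mathbb P_\sigma$ be the law of the full history, and let $\sigma^i$ be $\sigma$ with coordinate $i$ flipped. Let $N_i$ count the uses of $\mu_i^+$ and $\mu_i^-$. The chain rule gives
$$\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^i})=\mathbb E_\sigma[N_i]\,\frac{\lambda\epsilon}2\log\frac{1+\epsilon}{1-\epsilon}\le2\epsilon^2\lambda\,\mathbb E_\sigma[N_i].$$
Each such use enters a track with probability $\lambda$, and an episode enters a track at most once. Hence $\lambda\sum_i\mathbb E_\sigma[N_i]\le K$.

Let $\delta_i=\mathbb E\big|\mathbb E[\sigma_i\mid\text{full history}]\big|$. This equals the total variation distance between the laws of the history given $\sigma_i=1$ and given $\sigma_i=-1$. By convexity of total variation, Pinsker's inequality and Jensen's inequality,
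$$\delta:=\frac1M\sum_i\delta_i\le\epsilon\sqrt{K/M}\le\frac1{32}.$$

Fix a time $t$. Let $\mathcal F$ record the history before $x_t$ is revealed, together with whether $t$ is a test. In a test, the index $i$ of the $z$-state is uniform and independent of $(\sigma,\mathcal F)$. Given $\mathcal F$ and $i$, the action is thus wrong with probability at least $(1-|\mathbb E[\sigma_i\mid\mathcal F]|)/2$. Since $\mathbb E|\mathbb E[\sigma_i\mid\mathcal F]|\le\delta_i$,
$$\mathbb P(\text{wrong action in a test at }t)\ge\tfrac12\mathbb P(\text{test at }t)-\tfrac12\delta.$$

By Lemma 5.2, the expected number of mistakes in each block is at least $3/16-3\delta\ge3/32$. The regret, averaged over $\sigma$, is therefore at least
$$K\cdot\frac D{12}\cdot\frac3{32}\cdot\frac\epsilon{48}=\frac1{6144}\min\Big\{\frac K4,\ \frac{D\sqrt{MK}}{32}\Big\}.$$
Since $M\ge m/8$, the theorem follows. ∎

*Proof of Theorem 3.* We embed the bandit lower bound of [2]. Use waiting states as above, two tracks $F^\pm$ with $f_{n-1}=\pm d_0(n)/2$, and $M=S-3H\ge S/2$ states $z_i$. Start episodes so that a uniformly random $z_i$ is reached at a level $n$ with $d_0(n)=D_0$.

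Put $\epsilon=\sqrt{MA/(8K)}$. Every action at $z_i$ leads to $F^+$ or $F^-$. One action $a_i^*$, drawn uniformly and independently for each $i$, leads to $F^+$ with probability $(1+\epsilon)/2$. The others do so with probability $1/2$. The centered values are $\epsilon d_0(n)/2$ for $a_i^*$ and $0$ for the other actions. So neither the state values nor the entries at complete levels depend on $a^*$.

Fix a deterministic agent with this common input, an index $i$, and all $a_j^*$ with $j\ne i$. Let $\mathbb P_a$ be the law of the history when $a_i^*=a$. Let $\mathbb P_0$ be its law when the agent has the same input but all actions at $z_i$ use probability $1/2$.

The state $z_i$ is visited $K/M$ times in expectation, and $-\frac12\log(1-\epsilon^2)\le\epsilon^2$. Hence $\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\epsilon^2K/M$. If $\pi_k(i)$ is the action that the agent would take at $z_i$ in episode $k$, Pinsker's inequality gives
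$$\frac1A\sum_a\mathbb P_a\big(\pi_k(i)=a\big)\le\frac1A+\sqrt{\frac{\epsilon^2K}{2MA}}\le\frac34.$$
Each episode therefore costs at least $\epsilon D_0/8$ on average, for a total of at least $D_0\sqrt{SAK}/32$. ∎

## 6 Discussion and Future Work

In a stationary task, the worth of a partial $Q$-function depends on how its complete levels are arranged. Their number does not decide it, and neither does the accuracy with which they determine the missing entries. When all odd levels are complete, every missing entry is known to within $1$, yet the minimax regret keeps the full factor $H$.

Three questions remain open.

1. **Isolated levels and many actions.** Theorem 2 spreads the missing pairs over $\Theta(m)$ states. When whole levels are missing and $S$ and $K$ are large, our lower bounds give $\Omega(D_0\sqrt{SAK}+D\sqrt{SK})$, and our upper bound is $\tilde O(D\sqrt{SAK})$. They match if $A$ is bounded or $D=O(D_0)$. We do not know the rate otherwise.
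2. **Few episodes.** Theorems 1 and 2 hold for all $K$, but we show that they match only for $K\ge\max\{m^3,mD^2\}$. For smaller $K$, other features of $\mathcal L$ may matter.
3. **Model-free reuse.** Algorithm 1 stores empirical transition laws for the pairs in $\mathcal U$. It would be useful to reach the same rate with incremental $Q$-learning updates.
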